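# Commute times on the fused graph of patches, and a critical embedding dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor and Meyer modeled the patches of a signal by a *fused graph*, in which random edges join a banded "slow" subgraph to an Erdős–Rényi "fast" subgraph. They bounded the commute times on the two subgraphs in isolation and left the fused graph open. We determine the average commute times on the sparsely coupled fused graph, with their leading constants. We also give a necessary and sufficient condition, on the coupling and the dimension, for the truncated commute time embedding to concentrate the fast vertices. At the coupling used by Taylor and Meyer, the exact commute time does not concentrate them. The truncated embedding does, up to an explicit critical dimension, and we compute the contraction factor in low dimension.

## 1. Introduction

**Problem statement and motivation.** Embeddings built from a random walk on a graph of patches tend to gather the patches on which a signal changes rapidly. To explain this, Taylor and Meyer [1] represented smooth regions by a band graph of width $L$, and irregular regions by a random graph of the same average degree. Their main result [1, §5.3] treats these as two separate graphs. With $N$ vertices and $L=c\ln N$, the average commute times satisfy
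$$\kappa_S\gtrsim (N/\ln N)^2,\qquad \kappa_F\lesssim N\ln^2N/\ln\ln N,$$
the second bound under a covariance hypothesis. Hence $\kappa_F/\kappa_S\to0$.

In an application, both kinds of patches belong to one graph, and only $d'$ eigenvectors are kept. These two features are studied numerically in [1], and estimates on the fused graph are requested in [1, §7.4]. Later work gives sharp results for each type of graph alone (see section 5.2). To our knowledge, it does not cover the fused graph.

**Outline of the approach and results.** Let each subgraph have $n=N/2$ vertices. Write $\Delta$ for the mean degree of the fast subgraph, $\mu$ for the mean number of cross edges at a vertex, and $\kappa'_F,\kappa'_S$ for the truncated averages. For bounded $\mu$ and $2\le d'\le N-1$, we prove that
$$\frac{\kappa'_F}{\kappa'_S}\to0\quad\Longleftrightarrow\quad \sqrt{\mu L}\,(d'-d_*)_+=o(n),\qquad\text{where } d_*=\frac{n\sqrt\Delta}{2\pi^2L}.$$
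The setting of [1, §5.3] corresponds to $\mu=0$ and $d'=N-1$. The proof reduces the slow modes to a random electrical ladder, and then determines how the remaining eigenvectors are shared between the subgraphs.

**Organization.** Section 2 defines the model, and section 3 describes the electrical picture. Section 4 states the results and section 5 discusses them. The longer proofs are in the appendices.

## 2. Preliminaries and notation

**Definition 2.1.** The *fused graph* has vertex set $S\cup F$, where $S=\{1,\dots,n\}$ and $|F|=n$, and weight matrix
$$W=\begin{pmatrix}A&B\\B^T&G\end{pmatrix}.$$
Here $A_{ss'}=\mathbf 1\{|s-s'|\le L\}$, and $G$ is the identity plus the adjacency matrix of an Erdős–Rényi graph with edge probability $p$. The entries of $B$ are Bernoulli($q$), independent of each other and of $G$. If $B=0$, one cross edge is added at random.

This is the model of [1] with the unit weights used in its experiments. Put
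$$\Delta=np,\qquad \mu=nq,\qquad c_L=\sum_{j=1}^Lj^2\sim L^3/3,\qquad\theta=\mu c_L .$$
Throughout, $n\to\infty$ and, for a fixed $c_0>1$,
$$\Delta\ge c_0\ln n,\qquad \Delta\asymp L,\qquad L\le n^{1/3},\qquad\mu=o(L).\tag{2.1}$$
The choices in [1] are $L=c\ln N$, $\Delta\sim2L$ and $q=1/N$, so that $\mu=1/2$.

Let $D$ be the diagonal matrix of degrees $D_x=\sum_yW_{xy}$, and let $V=\sum_xD_x$. Let $\phi_k$ be any orthonormal eigenbasis of $M=D^{-1/2}WD^{-1/2}$, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$. Put $f_k=D^{-1/2}\phi_k$.

**Definition 2.2.** The embedding of dimension $d'$ is
$$\Phi(x)=\sqrt V\,\bigl(f_k(x)/\sqrt{1-\lambda_k}\bigr)_{2\le k\le d'+1}.$$
For $X\in\{S,F\}$, let $\kappa'_X$ be the average of $\|\Phi(x)-\Phi(y)\|^2$ over distinct $x,y\in X$. When $d'=N-1$, this squared distance is the commute time. We then write $\kappa_X$, and we write $\kappa_{SF}$ for the average over $S\times F$.

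Let $\bar f_X$ be the mean of $f$ on $X$, and let $\operatorname{Var}_Xf=\sum_{x\in X}(f(x)-\bar f_X)^2$. Then
$$\kappa'_X=\frac{2V}{n-1}\Sigma_X(d'),\qquad \Sigma_X(d)=\sum_{k=2}^{d+1}\frac{\operatorname{Var}_Xf_k}{1-\lambda_k}.\tag{2.2}$$
The energy $\mathcal E(f)$ is the sum of $(f(x)-f(y))^2$ over all edges. It splits as $\mathcal E_S+\mathcal E_F+\mathcal E_\times$ over slow, fast and cross edges. Expanding $f$ in the basis $f_k$ shows that, for $y\perp\mathbf 1$,
$$\sum_{k\ge2}\frac{\langle y,f_k\rangle^2}{1-\lambda_k}=\sup_f\frac{\langle y,f\rangle^2}{\mathcal E(f)}.\tag{2.3}$$

**Definition 2.3.** For independent standard exponential variables $\xi_i$, let
$$Y=\cfrac1{\xi_1/\theta+\cfrac1{1+\cfrac1{\xi_2/\theta+\cfrac1{1+\cdots}}}},\qquad g(\theta)=\mathbb E\frac1{Y+Y'},$$
where $Y'$ is an independent copy of $Y$.

The continued fraction converges because its entries are positive and have infinite sum. Appendix B.2 shows that
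$$\frac1{2\sqrt\theta}\le g(\theta)\le\frac1{2\sqrt\theta}+\frac1{2\theta},\qquad \frac1{3\theta}\le g(\theta)\le\frac1{3\theta}+1.\tag{2.4}$$

Estimates on the graph hold with probability tending to one, and limits are in probability. Error terms are uniform in test functions and eigenvalue indices. The symbol $O_P$ denotes boundedness in probability, and the positive constants $c,C$ may change from line to line. To prove a limit, we may pass to subsequences along which the deterministic parameters converge in $[0,\infty]$.

## 3. Warm up: the fast subgraph acts as a ground

Let $b_x$ be the number of cross edges at $x$. A function that equals $u$ on $S$ and vanishes on $F$ has energy
$$\mathcal H(u)=u^THu=\mathcal E_S(u)+\sum_{s\in S}b_su(s)^2.$$
Let $0<\nu_1\le\dots\le\nu_n$ be the eigenvalues of the symmetric matrix $H$. For a general function $f$, we always write
$$u=f|_S-\bar f_F,\qquad z=f|_F-\bar f_F,$$
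and $\bar u$ is the mean of $u$. Finally, set $\Delta_S=2L$, $\Delta_F=\Delta$ and $K=\lceil nL^{-3/4}\rceil$. Note that $K=o(d_*)$.

**Lemma 3.1.** *All vertices satisfy $D_x\asymp L$ and $b_x=o(L)$. Outside a set of $O(K)$ vertices, $D_x\sim\Delta_X$ uniformly for $x\in X$. In particular, $V\sim n(2L+\Delta)$. The graph is connected, and every $f$ satisfies*
$$\|z\|^2\le C\,\mathcal E(f)/L,\qquad \mathcal H(u)\le(1+o(1))\,\mathcal E(f).\tag{3.1}$$

*Proof.* See appendix A. ∎

Since $\mathcal E(f_k)=1-\lambda_k$, equations (3.1) and (2.3) give
$$\Sigma_F(d)\le \frac{Cd}L,\qquad \sum_{k\ge2}\frac{n\bar u_k^2}{1-\lambda_k}\le\frac{1+o(1)}{\nu_1},\tag{3.2}$$
where $u_k$ is the function $u$ associated with $f_k$.

The following informal picture guides the proofs. Commute time is $V$ times effective resistance [2]. On long scales, the band is a wire of conductance $c_L$, tied to the ground by unit resistors at rate $\mu$. The mean resistance from this wire to the ground is $g(\theta)$. Leaving an individual vertex costs a further $1/D_x$. Truncation discards almost all of this local cost on $F$, until the retained eigenvalues reach the edge $2/\sqrt\Delta$ of the fast spectrum. The band has about $d_*$ eigenvalues above that edge.

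## 4. The fused graph and the analysis of its embedding

### 4.1 The main result

**Theorem 4.1 (exact commute times).** *Assume (2.1) and $n\mu\to\infty$. Then*
$$\kappa_F\sim\frac{2V}\Delta,\qquad\kappa_S\sim V\Bigl(\frac1L+2g(\theta)\Bigr),\qquad \kappa_{SF}\sim\frac{\kappa_S+\kappa_F}2 .$$

**Theorem 4.2 (truncated commute times).** *Assume (2.1), $\mu=O(1)$ and $n\mu\to\infty$.*

1. *For $d'\ge2$, we have $\kappa'_F/\kappa'_S\le C(1/L+d'/d_*)$.*
2. *If $d'/d_*$ is bounded away from zero and $d'=o(n)$, then*
$$\kappa'_F=\frac{2V}{n\Delta}\bigl((d'-d_*)_++o(d')\bigr),\qquad \kappa'_S\sim V\Bigl(2g(\theta)+\frac{\min(d',d_*)}{nL}\Bigr).$$
3. *If $d'/n\to\beta\in(0,2]$, put $\beta_S=\min\{1,(\beta-\frac12)_+\}$. Then*
$$\kappa'_F\sim\frac{2V}\Delta(\beta-\beta_S),\qquad\kappa'_S=(2+o(1))Vg(\theta)+(\beta_S+o(1))\frac VL .$$

**Theorem 4.3 (contraction in low dimension).** *Assume (2.1) and $\mu\asymp1$. If $d'\to\infty$ and $d'\le nL^{-3/2}$, then*
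$$\kappa'_F/\kappa'_S\sim\mu/\Delta^2 .$$

*Proof.* Theorem 4.1 and parts 2 and 3 of Theorem 4.2 are proved in appendix C, using appendix B. The other statements are proved in appendix D. ∎

**Corollary 4.4.** *Assume (2.1), $0\le\mu=O(1)$ and $2\le d'\le N-1$. Then $\kappa'_F/\kappa'_S\to0$ if and only if*
$$\sqrt{\mu L}\,(d'-d_*)_+=o(n).$$

*Proof.* Suppose first that $n\mu$ is bounded. The condition then holds. Lemma D.1 gives $\nu_3=O_P(1/n)$ and $\Sigma_S(d')\ge c/\nu_3$, so the ratio is $O_P(1/L)$ by (3.2).

Now let $n\mu\to\infty$. By (2.4), $d_*=O(nLg(\theta))$. Apply Theorem 4.2, using part 1 when $d'=o(d_*)$. In each of the three ranges, the ratio tends to zero exactly when $(d'-d_*)_+=o(nLg(\theta))$. If $\theta\ge1$, then $1/(Lg(\theta))\asymp\sqrt{\mu L}$. If $\theta\le1$, both quantities tend to zero, and both conditions hold. ∎

For $q=0$ the subgraphs are joined by a single bridge, which changes no resistance inside either of them. The case $d'=N-1$ therefore recovers the conclusion of [1, §5.3], as a limit in probability and without the covariance hypothesis.

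### 4.2 The original example revisited

Take $\Delta\sim2L$. By (2.4), Theorem 4.1 gives
$$\frac{\kappa_S}{\kappa_F}\sim\begin{cases}1+\sqrt{3/(\mu L)},&L^{-3}\ll\mu\ll L,\\[2pt] 2/(\mu L^2),&n^{-1}\ll\mu\ll L^{-3}.\end{cases}$$
The exact commute time thus concentrates the fast vertices precisely when $q=o(1/(NL))$. For $q=1/N$, the dependence on the dimension is as follows.

| Dimension | Behavior of $\kappa'_F/\kappa'_S$ |
|---|---|
| $1\ll d'\le nL^{-3/2}$ | $\sim1/(8L^2)$ |
| $d'\ge2$ and $d'/d_*\to\alpha<\infty$ | $\to(\alpha-1)_+/(1+2\sqrt3\,\pi^2)$ |
| $d_*\ll d'\le n/2$ | $\to\infty$ |
| $d'/n\to\beta\in(\frac12,\frac32]$ | $\to1/(2\beta-1)$ |
| $d'/n\to\beta\in[\frac32,2]$ | $\to\beta-1$ |

## 5. Discussion

### 5.1 Parameter selection

The empirical choice $d'\approx\ln N$ of [1] lies in the range of Theorem 4.3. Its success at $q=1/N$ is due to the truncation. The exact averages $\kappa_F$ and $\kappa_S$ are asymptotically equal there, so the contrast between exact commute times suggested in [1, §5.4] does not persist in the limit. In the third row of the table the effect is reversed, and the slow vertices are the concentrated ones. All these statements are asymptotic, and convergence may be slow when $L$ is logarithmic.

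### 5.2 Related work

Von Luxburg, Radl and Hein [3] showed that commute times in well-connected graphs are close to $V(1/D_x+1/D_y)$. Their spectral bound has relative error of order $1/((1-\lambda_2)\min_xD_x)$. By Lemma D.1, this does not tend to zero on the fused graph when $\mu=O(1)$.

Sylvester [4] obtained sharp estimates for sparse Erdős–Rényi graphs, and our value of $\kappa_F$ is the one that [3, 4] suggest. Chakraborty, Luh and Singh [5] treat random subgraphs of cycle powers. They split the hitting time into a degree term and a spatial term governed by $c_L$, using block averages as we do in appendix D. These are the closest results we know for the two subgraphs separately. Wills and Meyer [6] estimate resistances between two Erdős–Rényi communities, where there is no slow component.

A wire with Poisson point potentials, and its analysis through a Riccati recursion, go back to Frisch and Lloyd [7]. Korniss et al. [8] derived the screening of resistance by random shortcuts using perturbation theory. Cheng and Mishne [9] exploit the fact that sums of squared eigenvectors are more stable than single eigenvectors, an idea that also underlies appendix C. Their theorem requires the total cross weight to be smaller than the minimum degree, whereas here it can be of order $n$.

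### 5.3 Open questions

We have not treated unequal edge weights, or the truncated embedding when $\mu\to\infty$. It also remains open whether nearest neighbor graphs built from the patches of a random signal have a critical dimension.

## Appendix A. Degrees and expansion of the fast subgraph

We use four published results.

* **(R1)** If $\Delta\ge c\ln n$, then $\|G-\mathbb EG\|\le C\sqrt\Delta$ with probability tending to one [10], [11, Theorem 5.2].
* **(R2)** If $\Delta\ge\ln^5n$, then $\|G-\mathbb EG\|\le(2+o(1))\sqrt\Delta$ with probability tending to one [12].
* **(R3)** If $\Delta\to\infty$ and $p\to0$, the empirical spectral distribution of $G/\sqrt\Delta$ converges in probability to the semicircle law on $[-2,2]$; see [13].
* **(R4)** Let $X_i$ be independent, centered, symmetric $r\times r$ matrices with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le v$. Then $\mathbb P(\|\sum X_i\|\ge t)\le2r\exp(-t^2/(2v+2Rt/3))$ [14, Theorem 1.4].

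*Proof of Lemma 3.1.* Let $d_v=(G\mathbf 1)_v$. Since $c_0>1$, Chernoff's bound and a union bound give $c\Delta\le d_v\le C\Delta$ for all $v\in F$. The expected number of $v$ with $|d_v-\Delta|>\Delta^{3/4}$ is at most $2ne^{-c\sqrt\Delta}=o(n/L)$. For fixed $\varepsilon>0$,
$$\mathbb P(b_x\ge\varepsilon L)\le\bigl(e\mu/(\varepsilon L)\bigr)^{\varepsilon L}=o(1/n).$$
The row sums of $A$ lie in $[L+1,2L+1]$, and all but $2L=O(K)$ of them equal $2L+1$. This proves the claims on degrees.

Since $z\perp\mathbf 1$, (R1) gives
$$\|Gz\|\le C\sqrt\Delta\,\|z\|.\tag{A.1}$$
Hence $\mathcal E_F(f)=\sum_vd_vz(v)^2-z^TGz\ge cL\|z\|^2$. This proves connectivity and the first inequality in (3.1). By the triangle inequality over cross edges,
$$\Bigl(\sum_sb_su(s)^2\Bigr)^{1/2}\le\mathcal E_\times^{1/2}+\Bigl(\sum_vb_vz(v)^2\Bigr)^{1/2}\le\mathcal E_\times^{1/2}+o(1)\,\mathcal E_F^{1/2}.$$
Squaring and adding $\mathcal E_S$ proves the second inequality. ∎

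## Appendix B. The slow subgraph as a random ladder

### B.1 Comparison with a wire

Place $b_s$ independent uniform points in $(s-1,s]$ for each $s\in S$, and call the resulting set $\Pi$. On the Sobolev space $H^1[0,n]$ define
$$\mathcal Q(h)=c_L\|h'\|^2+\sum_{x\in\Pi}h(x)^2,$$
with norms taken in $L^2[0,n]$. Let $\eta_1\le\eta_2\le\cdots$ be its eigenvalues. Comparison with the Neumann Laplacian gives
$$\eta_k\ge c_L\pi^2(k-1)^2/n^2.\tag{B.1}$$

**Lemma B.1.** *For $k\le n$, we have $\nu_k^{-1/2}=(1+o(1))\eta_k^{-1/2}+O(L^{-1/2})$.*

*Proof.* Write $\hat h=(h(1),\dots,h(n))$. For $x\in(s-1,s]$ we have $|h(x)-h(s)|^2\le\int_{s-1}^sh'^2$. Therefore
$$\bigl|\|\hat h\|-\|h\|\bigr|\le\|h'\|,\qquad \Bigl|\Bigl(\sum_sb_sh(s)^2\Bigr)^{1/2}-\Bigl(\sum_{x\in\Pi} h(x)^2\Bigr)^{1/2}\Bigr|\le\max_s\sqrt{b_s}\,\|h'\|.\tag{B.2}$$
Summing $(h(s+j)-h(s))^2\le j\int_s^{s+j}h'^2$ over $s$ and $j\le L$ gives
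$$\mathcal E_S(\hat h)\le c_L\|h'\|^2.\tag{B.3}$$

Conversely, let $u\in\mathbb R^n$. Put $t_r=c_L^{-1}\sum_{j=1}^L(j-|r|)_+$. These weights sum to one, vanish for $|r|\ge L$, and are at most $C/L$. Define $h(i)=\sum_rt_ru(i+r)$ for integers $L\le i\le n-L+1$. Interpolate linearly, and extend by constants to $[0,n]$. For $L\le i\le n-L$,
$$h(i+1)-h(i)=\frac1{c_L}\sum_{j=1}^L\ \sum_{s=i-j+1}^{i}\bigl(u(s+j)-u(s)\bigr).$$
By Cauchy–Schwarz, $c_L(h(i+1)-h(i))^2$ is at most the same double sum of $(u(s+j)-u(s))^2/j$. Each pair $(s,j)$ occurs for at most $j$ values of $i$.

Also, each $h(s)$ is an average of values $u(y)$ with $|y-s|\le2L$, with weights at most $C/L$. Split each such pair $(s,y)$ at $\lfloor(s+y)/2\rfloor$ into two edges of the band. Each edge is used a bounded number of times. These two observations give
$$c_L\|h'\|^2\le\mathcal E_S(u),\qquad\|u-\hat h\|^2\le C\,\mathcal E_S(u)/L.\tag{B.4}$$

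Recall that $\max_sb_s=o(L)$. By (B.2)–(B.4), each of the linear maps $h\mapsto\hat h$ and $u\mapsto h$ multiplies the energy ($\mathcal Q$ or $\mathcal H$) by at most $1+o(1)$. Each decreases the norm by at most $C\sqrt{\text{energy}/L}$.

Apply the second map to the span of the first $k$ eigenvectors of $H$. If $C\sqrt{\nu_k/L}<1$, the map is injective there, and the min–max principle gives
$$\sqrt{\eta_k}\le\frac{(1+o(1))\sqrt{\nu_k}}{1-C\sqrt{\nu_k/L}}.$$
Thus $\nu_k^{-1/2}\le(1+o(1))\eta_k^{-1/2}+CL^{-1/2}$. This is trivially true if $C\sqrt{\nu_k/L}\ge1$. The first map gives the same inequality with $\nu_k$ and $\eta_k$ exchanged. ∎

### B.2 Proof of the bounds on $g$

Write $1/Y=\xi_1/\theta+1/(1+Y_1)$, where $Y_1$ has the law of $Y$ and is independent of $\xi_1$. Then
$$\xi_1/\theta\le1/Y\le\xi_1/\theta+1,\qquad Y\le1+\theta/\max(\xi_1,\xi_2),$$
so $Y$ and $1/Y$ are integrable. Taking expectations in the recursion gives $\mathbb E[1/(Y(1+Y))]=1/\theta$. Integration by parts in $\xi_1$ gives $\mathbb EY=1+\mathbb EY_1-\mathbb EY^2/\theta$, so $\mathbb EY^2=\theta$. By Cauchy–Schwarz,
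$$\mathbb EY\le\sqrt\theta,\qquad\mathbb E\frac1Y=\frac1\theta+\mathbb E\frac1{1+Y}\le\frac1\theta+\frac1{\sqrt\theta}.\tag{B.5}$$
Convexity gives $1/(2\mathbb EY)\le g\le\frac12\mathbb E(1/Y)$, which proves the first half of (2.4).

Two resistors $R,R'$ in parallel have resistance $\min_{0\le t\le1}(t^2R+(1-t)^2R')$. Hence, with $\xi_1'$ the first variable in $Y'$,
$$0\le\frac1{Y+Y'}-\frac{\xi_1\xi_1'}{\theta(\xi_1+\xi_1')}\le1.\tag{B.6}$$
The sum $\xi_1+\xi_1'$ has mean 2 and is independent of the uniform variable $\xi_1/(\xi_1+\xi_1')$. So $\xi_1\xi_1'/(\xi_1+\xi_1')$ has mean $1/3$, which proves the second half. ∎

### B.3 The trace of the ladder

**Lemma B.2.** *If $\mu=O(1)$ and $m=n\mu\to\infty$, then $\sum_k1/\eta_k\sim ng(\theta)$ and $1/\eta_1=o(ng(\theta))$.*

*Proof.* With probability tending to one, no extra cross edge is added. A Bernoulli($q$) and a Poisson($q$) variable can be coupled with mean absolute difference $2(q-1+e^{-q})\le q^2$. We can therefore couple $\Pi$ to a Poisson process $\tilde\Pi$ of rate $\mu$ on $\mathbb R$, so that they differ in $j$ points of $[0,n]$ with $\mathbb Ej\le\mu^2$.

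Consider the infinite wire of conductance $c_L$, grounded through unit resistors at $\tilde\Pi$. Let $Y_\pm(x)$ be the conductances to ground of its two sides, seen from $x$. For fixed $x$, these are independent copies of $Y$. Let
$$\tilde{\mathcal Q}(h)=c_L\|h'\|^2+\sum_{x\in\tilde\Pi\cap[0,n]}h(x)^2+Y_-(0)h(0)^2+Y_+(n)h(n)^2,$$
with eigenvalues $\tilde\eta_k$ and $L^2$-orthonormal eigenfunctions $h_k$. Parseval's identity for $\tilde{\mathcal Q}$ gives, for almost every $x$,
$$\sum_k\frac{h_k(x)^2}{\tilde\eta_k}=\sup_h\frac{h(x)^2}{\tilde{\mathcal Q}(h)}=\frac1{Y_-(x)+Y_+(x)}=:r(x).$$
Thus $\sum_k1/\tilde\eta_k=\int_0^nr$. After rescaling lengths by $\mu$, the quantity $n^{-1}\int_0^nr$ is the average over $[0,m]$ of a stationary process $r_\theta$ of mean $g(\theta)$. This process is the resistance to ground for a wire of conductance $\theta$ and a Poisson process of rate one. The average is $(1+o(1))g(\theta)$ in each of the three possible cases.

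* If $\theta\to\theta_0\in(0,\infty)$, monotonicity of resistance gives $r_\theta/r_{\theta_0}\to1$ uniformly. Apply the ergodic theorem to $r_{\theta_0}$.
* If $\theta\to0$, then by (B.6), $\theta r_\theta$ is within $\theta$ of a fixed ergodic process of mean $1/3$. Apply the ergodic theorem to that process.
* If $\theta\to\infty$, put $Z=Y/\sqrt\theta$. By (B.5), $\mathbb E(Z+1/Z-2)\to0$, so $Z\to1$ in probability. Hence $r_\theta(0)/g(\theta)\to1$ in probability. This variable is nonnegative with mean one, so it converges in $L^1$. By stationarity, so does its average.

It remains to compare $\mathcal Q$ with $\tilde{\mathcal Q}$. With probability at least $1-(m+1)/m^2$, the process $\tilde\Pi$ has no gap in $[0,n]$ longer than $2\ln m/\mu$. The longest gap $\delta$ of either process is therefore $O_P(\ln m/\mu)$. On a gap $I$ that has a point $x$ of the process as an endpoint,
$$\int_Ih^2\le2\delta h(x)^2+2\delta^2\int_Ih'^2.$$
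Sum over the gaps, and use (2.4) and $\theta\le m$. This gives
$$\max(1/\eta_1,1/\tilde\eta_1)\le4\delta+\frac{2\delta^2}{c_L}=ng(\theta)\,O_P\Bigl(\frac{\ln m}{\sqrt m}+\frac{\ln^2m}m\Bigr).$$
The two forms agree on a subspace of codimension at most $j+2$. By interlacing, the sums of their reciprocal eigenvalues differ by at most $(j+2)\max(1/\eta_1,1/\tilde\eta_1)=o(ng(\theta))$. ∎

## Appendix C. Spectral decomposition of the commute times

### C.1 Reduction to eigenvector masses

Let $a_X=\sum_{k\le d'+1}\sum_{x\in X}\phi_k(x)^2$, so that $a_S+a_F=d'+1$.

**Lemma C.1.** *For $K\le d'\le N-1$ and $X\in\{S,F\}$,*
$$\Sigma_X(d')=\Sigma_X(K)+(1+o(1))\,a_X/\Delta_X+O(K/L).\tag{C.1}$$
*Moreover, $\Sigma_F(K)=O(K/L)$. If $\mu=O(1)$ and $n\mu\to\infty$, then $\Sigma_S(K)\sim ng(\theta)$, and both $K/L$ and $1/\nu_1$ are $o(ng(\theta))$.*

*Proof.* We have $\sum_k\lambda_k^2=\sum_{x,y}W_{xy}/(D_xD_y)\le Cn/L$. Hence $|\lambda_k|\le CL^{-1/8}$ for $K\le k\le N-K$.

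In $\Sigma_X(d')-\Sigma_X(K)$, each index $k>N-K$ contributes $O(1/L)$, because $\lambda_k\le1/2$ and $\|f_k\|^2\le C/L$. The other indices have weight $(1-\lambda_k)^{-1}=1+o(1)$. Removing the centering in $\operatorname{Var}_X$ costs $O(1/L)$ in total, since
$$\frac1n\sum_k\langle\mathbf 1_X,f_k\rangle^2=\frac1n\sum_{x\in X}\frac1{D_x}.$$
What remains is a sum of terms $\phi_k(x)^2/D_x$. As $\sum_k\phi_k(x)^2=1$, the exceptional vertices of Lemma 3.1 contribute $O(K/L)$. The omitted indices change $a_X$ by $O(K)$. This proves (C.1), and (3.2) bounds $\Sigma_F(K)$.

Let $P_0$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$. Then $\Sigma_S(d)$ is the trace of
$$T(d)=\sum_{k=2}^{d+1}\frac{(P_0f_k|_S)(P_0f_k|_S)^T}{1-\lambda_k}.$$
In (2.3), take $y$ supported on $S$. Restricting to functions that vanish on $F$ gives a lower bound, and (3.1) gives an upper bound:
$$P_0H^{-1}P_0\preceq T(N-1)\preceq(1+o(1))P_0H^{-1}P_0 .$$
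By interlacing, the eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $T(N-1)$ satisfy $1/\nu_{k+1}\le\gamma_k\le(1+o(1))/\nu_k$ for $k<n$.

Since $\sum_kf_kf_k^T=D^{-1}$ and $\lambda_{K+2}\le1/2$, we have $0\preceq T(N-1)-T(K)\preceq(C/L)I$. The matrix $T(K)$ has rank at most $K$, so Weyl's inequality gives
$$\Sigma_S(K)=\sum_{k\le K}\gamma_k+O(K/L)=(1+o(1))\sum_{k\le K}\frac1{\nu_k}+O\Bigl(\frac1{\nu_1}+\frac KL\Bigr).\tag{C.2}$$
If $\mu=O(1)$, then $ng(\theta)\ge cnL^{-3/2}\gg K/L$. Also, $\sum_{k>K}1/\eta_k=O(nL^{-9/4})$ by (B.1). Lemma B.1, the triangle inequality in $\ell^2$ and Lemma B.2 now give $\sum_{k\le K}1/\nu_k\sim ng(\theta)$ and $1/\nu_1=o(ng(\theta))$. ∎

*Proof of Theorem 4.1.* For $d'=N-1$ we have $a_S=a_F=n$. If $\mu=O(1)$, Lemma C.1 and (2.2) give $\kappa_S$ and $\kappa_F$.

If $\mu\to\infty$, keep each cross edge with probability $1/\mu$. This only decreases $\mathcal Q$, so Lemma B.2 gives $\sum_k1/\eta_k=O(nL^{-3/2})$. By Lemma B.1 and (C.2), both $\Sigma_S(K)$ and $1/\nu_1$ are $o(n/L)$. Since $g(\theta)=o(1/L)$, (C.1) gives the same formulas.

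Finally, the average of $(f(s)-f(v))^2$ over $S\times F$ is $(\operatorname{Var}_Sf+\operatorname{Var}_Ff+n\bar u^2)/n$. By (3.2), the last term contributes negligibly to $\kappa_{SF}$. ∎

### C.2 Counting eigenvalues

Let $M_S,M_F$ be the diagonal blocks of $M$. Let $N_X(t)$ count the eigenvalues of $\sqrt\Delta\,M_X$ above $t$, and let $\sigma(t)$ be the semicircle mass of $(t,\infty)$.

**Lemma C.2.** *For fixed $t$,*
$$N_S(t)\sim\begin{cases}2d_*/t,&t>0,\\ n,&t<0,\end{cases}\qquad N_F(t)=n\sigma(t)+o(n),$$
*and $N_F(t)=o(d_*)$ if $t>2$. The same statements hold for*
$$\tilde N_X(t)=\sum_{k:\ \sqrt\Delta\lambda_k>t}\ \sum_{x\in X}\phi_k(x)^2 .$$

*Proof.* Let $W_X,D_X$ be the blocks of $W,D$ on $X$. By Sylvester's law of inertia, $N_X(t)$ is the number of positive eigenvalues of $W_X-t\Delta^{-1/2}D_X$. Up to a perturbation of rank $O(K)=o(d_*)$, the diagonal entries of $D_X$ are $(1+o(1))\Delta_X$. It therefore suffices to count the eigenvalues of $A$ above $\tau=(t+o(1))2L/\sqrt\Delta$, and those of $G$ above $(t+o(1))\sqrt\Delta$.

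*The slow block.* A perturbation of rank at most $2L$ turns $A$ into a circulant matrix. Its eigenvalues are $\mathcal D(2\pi j/n)$, where
$$\mathcal D(x)=\frac{\sin((L+\frac12)x)}{\sin(x/2)}.$$
If $t\ne0$, only $O(n/\sqrt L)$ of them have modulus at least $|\tau|$. This settles the case $t<0$.

Let $t>0$. The set $\{\mathcal D>\tau\}$ consists of at most $L$ arcs, so the count is
$$\frac n\pi\,\bigl|\{x\in(0,\pi):\mathcal D(x)>\tau\}\bigr|+O(L).$$
With $x=2y/\tau$, the condition reads $\sin((2L+1)y/\tau)>\tau\sin(y/\tau)$. It forces $y\le\pi/2$, and there the right side is $y+o(1)$. The frequency $(2L+1)/\tau$ tends to infinity. By equidistribution, the measure of the admissible $y$ tends to
$$\frac1{2\pi}\int_0^{2\pi}(\sin\alpha)_+\,d\alpha=\frac1\pi.$$
As $L=o(d_*)$, the count is asymptotic to $2n/(\pi^2\tau)\sim2d_*/t$.

*The fast block.* The first claim is (R3). Let $t>2$. If $\Delta\ge\ln^5n$, (R2) leaves at most one eigenvalue above the level.

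Otherwise fix $2<t_1<t_2<t$, and put $j=\lceil C\ln L\rceil$. Remove the loops, which shifts the spectrum by one. Delete the vertices of degree above $t_1^2\Delta/4$, and one vertex from each cycle of length at most $2j$. The expected number of such cycles is at most $2j\Delta^{2j}=n^{o(1)}$, so $o(d_*)$ vertices are deleted in all.

In the remaining graph, every closed walk of length $2j$ traces a tree. At most $4^j(t_1^2\Delta/4)^j$ such walks start at a given vertex. For large $C$, it follows that at most $n(t_1/t_2)^{2j}\le n/L$ eigenvalues exceed $t_2\sqrt\Delta$. Interlacing gives $N_F(t)=o(d_*)$.

*The coupling.* Let $M_0=M_S\oplus M_F$. There are $O(n)$ cross edges when $\mu=O(1)$, which we assume for the statements about $\tilde N_X$. Thus $\Delta\|M-M_0\|_{\rm HS}^2=O(n/L)$ in the Hilbert–Schmidt norm. For symmetric $Z,Z'$ and Lipschitz $\psi$, expansion in the two eigenbases gives
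$$\|\psi(Z)-\psi(Z')\|_{\rm HS}\le\operatorname{Lip}(\psi)\,\|Z-Z'\|_{\rm HS}.$$
Fix $t<t'$, and let $\psi$ be $0$ below $t$, $1$ above $t'$, and linear in between. Apply the inequality to $\sqrt\Delta M$ and $\sqrt\Delta M_0$, keeping only the columns in $X$. We obtain
$$\tilde N_X(t')^{1/2}\le N_X(t)^{1/2}+O(\sqrt{n/L}),$$
and the same with $N_X$ and $\tilde N_X$ exchanged. Since $n/L=o(d_*)$ and $t'-t$ is arbitrary, the asymptotics transfer. ∎

*Proof of Theorem 4.2, parts 2 and 3.* Both $a_X$ and $\tilde N_X(t)$ are sums over initial segments of indices. For each $t$, either $a_X\le\tilde N_X(t)$ for both $X$, or $a_X\ge\tilde N_X(t)$ for both.

Let $d'=o(n)$. For $0<t<2$ we have $\tilde N_F(t)\ge cn$, so $a_S\le(2/t+o(1))d_*$. For $t>2$, either $a_F=o(d_*)$ or $a_S\ge(2/t-o(1))d_*$. Letting $t\to2$ and using $a_S+a_F=d'+1$, we find
$$a_S=\min(d',d_*)+o(d_*),\qquad a_F=(d'-d_*)_++o(d_*).$$

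Now let $d'/n\to\beta>0$. There are three cases.

* If $\beta<1/2$, choose $t>0$ with $\sigma(t)>\beta$. Then $a_S=o(n)$.
* If $\beta>3/2$, choose $t<0$ with $1+\sigma(t)<\beta$. Then $a_S\sim n$.
* Otherwise $\sigma(t)<\beta<1+\sigma(-t)$ for all $t>0$. Then $\sigma(t)-o(1)\le a_F/n\le\sigma(-t)+o(1)$, so $a_F/n\to1/2$.

In all cases $a_S/n\to\beta_S$. Substituting these masses in Lemma C.1 and (2.2) proves both parts. ∎

## Appendix D. The embedding in low dimension

### D.1 A lower bound on the slow subgraph

**Lemma D.1.** *Let $\mu=O(1)$, $\bar b=n^{-1}\sum_{s\in S}b_s$, and $2\le j\le nL^{-3/2}$. Then*
$$L(1-\lambda_{j+1})\le\nu_{j+1}\le C(c_Lj^2/n^2+\bar b)\le C.$$
*Every $f\in\operatorname{span}(f_2,\dots,f_{j+1})$ satisfies $\mathcal E(f)\le C\nu_{j+1}\|u\|^2$, and $\Sigma_S(j)\ge c(j-1)/\nu_{j+1}$.*

*Proof.* The first inequality is the min–max principle for functions that vanish on $F$.

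For $0\le i<2(j+1)$, let $e_i$ be the unit vector proportional to $\cos(\pi i(s-\frac12)/n)$. These vectors are orthonormal, and $e_i(s)^2\le2/n$. Applying (B.3) to the linear interpolation gives $\mathcal H(e_i)\le c_L(\pi i/n)^2+2\bar b$. The bound on $\nu_{j+1}$ now follows from
$$(j+1)\nu_{j+1}\le\sum_{k\le2(j+1)}\nu_k\le\sum_i\mathcal H(e_i).$$

A function $f$ in the span has $\sum_xD_xf(x)=0$. Therefore
$$\mathcal E(f)\le(1-\lambda_{j+1})\sum_xD_x(f(x)-\bar f_F)^2\le C\nu_{j+1}(\|u\|^2+\|z\|^2).$$
By (3.1), the term in $z$ can be absorbed on the left.

Finally, $\Sigma_S(j)$ is the trace of the nonnegative form $\operatorname{Var}_S$ on this span, with respect to the inner product $\mathcal E$. The subspace $\{\bar u=0\}$ has dimension at least $j-1$, and on it $\operatorname{Var}_Sf=\|u\|^2\ge c\,\mathcal E(f)/\nu_{j+1}$. ∎

Since $\Sigma_S$ is nondecreasing, $\Sigma_S(d')\ge c\min(d',nL^{-3/2})$ for all $d'\ge2$. Together with (3.2), this proves part 1 of Theorem 4.2.

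### D.2 Proof of Theorem 4.3

**Step 1: block averages.** Let $\omega_s=\sum_vB_{sv}b_v$ be the $s$-th row sum of $BB^T$. Its summands are independent, so for fixed $t>0$,
$$\mathbb Ee^{t\omega_s}\le\exp\bigl(\mu e^te^{\mu e^t}\bigr)=O(1).$$
As $t$ is arbitrary, a union bound gives a deterministic $\omega$, with $1\le\omega=o(\ln n)$, such that $\max_s\omega_s\le\omega$. In particular, $\|B\|^2\le\omega$ and $\max_sb_s\le\omega$.

Choose an integer $\ell\le\sqrt n$ with $\ell/L\to\infty$ so slowly that $\omega\ell^2/L^3\to0$. Then $\ell\gg\ln n$. Partition $S$ into intervals $I$ of length between $\ell$ and $2\ell$. Let $u^\flat$ be the orthogonal projection of $u$ onto the functions that are constant on each interval. With $h$ as in (B.4),
$$\|u-u^\flat\|\le\|u-\hat h\|+\|\hat h-\hat h^\flat\|\le\|u-\hat h\|+2\ell\|h'\|.$$
Hence
$$\omega\|u-u^\flat\|^2=o(1)\,\mathcal E_S(u).\tag{D.1}$$
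By Chernoff's bound, $\sum_{s\in I}b_s\ge\mu|I|/2$ for all $I$. Using (D.1), we get $\|u^\flat\|^2\le C\sum_sb_su^\flat(s)^2\le C\mathcal H(u)$, and then
$$\nu_1\ge c.\tag{D.2}$$

**Step 2: the cross edges on block-constant functions.** Condition on $G$, and let $w$ be the diagonal matrix with entries $w_v=\Delta/d_v$. By appendix A, $c\le w_v\le C$, and both $\sum_vw_v$ and $\sum_vw_v^2$ are asymptotic to $n$. We claim that, uniformly over block-constant $u$,
$$\|B^Tu\|\le C\|u\|,\qquad\|P_0wB^Tu\|^2=(\mu+o(1))\|u\|^2.\tag{D.3}$$

Let $\chi_{Iv}=\sum_{s\in I}B_{sv}$ and $y_v=(\chi_{Iv}/\sqrt{|I|})_I$. The vectors $y_v$ are independent. In the orthonormal basis $\mathbf 1_I/\sqrt{|I|}$, the form $\|wB^Tu\|^2$ has matrix $R=\sum_vw_v^2y_vy_v^T$. The expectation of this form is
$$\sum_vw_v^2\bigl(q(1-q)\|u\|^2+q^2n^2\bar u^2\bigr)=(\mu+o(1))\|u\|^2+\mu^2n\bar u^2.\tag{D.4}$$

We show that $\|R-\mathbb ER\|\to0$. Fix an integer $J$. The terms with $b_v\le J$ are positive semidefinite with norm at most $CJ^2/\ell$. Since $\|\mathbb ER\|\le C$, their variance parameter in (R4) is also at most $CJ^2/\ell$. As $\ell\gg\ln n$, their sum is within $o(1)$ of its mean.

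For the other terms, Cauchy–Schwarz gives $y_vy_v^T\preceq b_v\operatorname{diag}(\chi_{Iv}/|I|)$. Their sum is therefore at most $C\operatorname{diag}(Z_I/|I|)$, where
$$Z_I=\sum_v\chi_{Iv}\,b_v\mathbf 1\{b_v>J\}.$$
Let $b'$ be Binomial$(n,q)$, and put $\delta_J=\sup_n\mathbb E[e^{1+b'};\,b'\ge J]$. Then $\delta_J>0$, and $\delta_J\to0$ as $J\to\infty$. Conditionally on $B_{sv}=1$, or on $\chi_{Iv}\ge1$, the variable $b_v$ is stochastically dominated by $1+b'$. Define $Z_I'$ like $Z_I$, with $\mathbf 1\{\chi_{Iv}\ge1\}$ in place of $\chi_{Iv}$. It follows that
$$\mathbb EZ_I\le\mu\delta_J|I|,\qquad\mathbb Ee^{Z'_I}\le(1+q|I|\delta_J)^n\le e^{\mu\delta_J|I|}.$$
By Markov's inequality and a union bound, $Z_I'\le2\mu\delta_J|I|$ for all $I$. The probability that some $\chi_{Iv}$ exceeds 3 is $O(\ell^3/n^2)$, so $Z_I\le3Z_I'$ for all $I$. The terms with $b_v>J$ thus contribute at most $C\delta_J$ to both $R$ and $\mathbb ER$. Letting $J\to\infty$ proves $\|R-\mathbb ER\|\to0$.

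Next, $\mathbb E\|\sum_vw_v(y_v-\mathbb Ey_v)\|^2\le C\mu n/\ell=o(n)$. Therefore, uniformly in block-constant $u$,
$$n^{-1/2}\,\mathbf 1^TwB^Tu=\mu\sqrt n\,\bar u+o(\|u\|).$$
Subtracting the square of this quantity from (D.4) proves (D.3).

**Step 3: the eigenvalue equation.** Let $f=f_k$ with $2\le k\le d'+1$. By Lemma D.1, $\lambda_k=1-O(1/L)$ and $\mathcal E_S(u)\le C\|u\|^2$. By (D.1), both $\|u-u^\flat\|$ and $\|B^T(u-u^\flat)\|$ are $o(\|u\|)$. So (D.3) holds for this $u$ as well.

Restrict the equation $D^{-1}Wf=\lambda_kf$ to $F$ and apply $P_0$. This gives
$$\lambda_kz=P_0D_F^{-1}Gz+P_0D_F^{-1}B^Tu .$$
The first term on the right has norm $o(\|z\|)$ by (A.1). Moreover, $\|\Delta D_F^{-1}-w\|\to0$, since $b_v=o(L)$. Hence, uniformly in $k$,
$$\operatorname{Var}_Ff_k=\frac{\mu+o(1)}{\Delta^2}\|u_k\|^2=\frac{\mu+o(1)}{\Delta^2}\bigl(\operatorname{Var}_Sf_k+n\bar u_k^2\bigr).$$
Divide by $1-\lambda_k$ and sum over $k$. By (3.2) and (D.2),
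$$\Sigma_F(d')=\frac{\mu+o(1)}{\Delta^2}\bigl(\Sigma_S(d')+O(1)\bigr).$$
Lemma D.1 gives $\Sigma_S(d')\ge c(d'-1)\to\infty$, and the theorem follows. ∎
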